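# Strong mixing of factor-adjusted vector autoregressive models in high dimensions: the effect of heavy tails

Claude

*Autonomous unpublished manuscript*

**Abstract.** Theory for high-dimensional time series often assumes strong mixing at a rate that does not depend on the dimension $p$. We determine when autoregressions driven by independent shocks have this property. All contractive autoregressions mix geometrically, uniformly in $p$, if and only if the law of the shocks has finite Fisher information and satisfies a Poincaré inequality. Otherwise the worst-case mixing coefficient takes its largest possible value, $1/4$, at every lag. Whenever the shocks have no exponential moment, this failure occurs in a sparse linear vector autoregressive (VAR) model. We find the worst-case mixing time of VAR models with its leading constant: it is of order $\log p$ for Student-$t$, $\sqrt{\log p}$ for log-normal and $\log\log p$ for Weibull-type shocks. The effective sample size shrinks by the same factor. In contrast, under finite Fisher information, every fixed-dimensional projection of a stable VAR mixes at a dimension-free geometric rate, even with heavy tails.

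**Keywords:** Strong mixing, heavy tail, high-dimensional time series, vector autoregression, Poincaré inequality

## 1 Introduction

VAR models, on their own or after adjustment for latent factors, are a standard description of dynamic dependence in large panels (Basu and Michailidis, 2015; Barigozzi et al., 2024). Much of the theory for such panels assumes that the $p$-variate process is mixing, with constants that are treated as free of $p$; see e.g. Fan et al. (2013), Wong et al. (2020) and Wang and Tsay (2023). The assumption gives access to Bernstein-type inequalities (Merlevède et al., 2009). Its usual justification is that a stable VAR with continuously distributed innovations is geometrically mixing (Pham and Tran, 1985; Mokkadem, 1988).

That justification, however, concerns fixed $p$. Han and Wu (2023) show that $\beta$-mixing cannot hold uniformly in $p$, even for independent Gaussian AR(1) series. They also show that Gaussian VARs are $\rho$-mixing, and hence strongly ($\alpha$-)mixing, uniformly in $p$. This rests on the fact that Gaussian maximal correlations are attained by linear functions (Kolmogorov and Rozanov, 1960). Yin (2019) obtains $\rho$-mixing from a uniform bound on the mean-square contingency, a quantity that grows with the number of independent series. To our knowledge, it has not been known which non-Gaussian VARs are strongly mixing uniformly in $p$.

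The question matters most for tail-robust methods, which are designed for data far from Gaussian. Wang and Tsay (2023) combine $2+2\epsilon$ moments with strong mixing of the whole process. Dijk and Cho (2025), citing Han and Wu, assume instead that each pair of idiosyncratic series is strongly mixing. They leave open whether their model satisfies either assumption, and whether the two really differ.

In this paper we answer these questions. We characterise the shock distributions for which contractive autoregressions mix uniformly in $p$. For linear VARs with smooth shocks and regular tails, the dividing line is the existence of an exponential moment. Beyond that line, a large panel remembers its largest past shock, and we determine for how long. In particular, whole-process mixing fails in the banded Student-$t$ design that Dijk and Cho take from Wang and Tsay. Their pairwise assumption, on the other hand, follows from stability and finite Fisher information.

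Our proofs draw on several earlier ideas.

- The upper bounds combine a reverse Poincaré inequality (see Baudoin and Eldredge, 2021) with variance inequalities for product measures (see Barthe et al., 2005). For Gaussian noise, Klartag and Ordentlich (2025) relate maximal correlation to Poincaré constants.
- The two necessary conditions parallel Shepp's (1965) theorem on translates of product measures and the characterisation of dimension-free concentration by Gozlan et al. (2015).
- Our networks are related to broadcasting on trees (Evans et al., 2000), and exploit the principle of a single big jump (Foss et al., 2013).
- The result for projections adapts the shift argument of Gorodetskii (1977) and Pham and Tran (1985). Tong and van Handel (2014) give qualitative results on the mixing of marginals of infinite-dimensional chains.

Section 2 gives the model and assumptions. Section 3 describes the constructions behind the lower bounds, Section 4 states the results and Section 5 concludes. All proofs are in the Appendix.

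**Notations.** We write $|\cdot|_2$ for the Euclidean or Frobenius norm, $|\cdot|_\infty$ for the largest entry in modulus, $\|\cdot\|_2$ for the spectral norm of a matrix, and $e_j$ for the coordinate vectors. For a random variable, $\|Z\|_u=(\mathbb E|Z|^u)^{1/u}$. Positive constants $c,C$ may change from line to line and never depend on the dimension or the lag.

## 2 Factor-adjusted vector autoregressive model

We consider
$$
X_t=\Lambda F_t+\xi_t,\qquad \xi_t=\sum_{\ell=1}^dA_\ell\,\xi_{t-\ell}+Bv_t\in\mathbb R^p, \tag{1}
$$
where the $r$-variate factor process $\{F_t\}$ is independent of the shocks $\{v_t\}$, and $r$ and $d$ are fixed. Write $\mathcal A(z)=\mathbf I-\sum_\ell A_\ell z^\ell$ and $\mathcal A(z)^{-1}=\sum_{h\ge0}\Phi_hz^h$, so that $\xi_t=\sum_{h\ge0}\Phi_hBv_{t-h}$.

**Assumption 1.** For constants $K\ge1$ and $a\in(0,1)$, the norms $\|A_\ell\|_2$, $\|B\|_2$ and $\|B^{-1}\|_2$ are at most $K$, and $\|\Phi_h\|_2\le Ka^h$ for all $h\ge0$.

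The conditions on $A_\ell$ and $\Phi_h$ follow from those of Basu and Michailidis (2015), which Dijk and Cho (2025, Assumption 2) adopt: stability, together with uniform bounds on $\mathcal A(z)$ and its inverse on $|z|=1$. Indeed, Cauchy's formula bounds the $A_\ell$. A Neumann series then bounds the inverse on $1\le|z|\le1+c$, and Cauchy's formula gives the decay of $\Phi_h$.

**Assumption 2.** The $v_{it}$ are i.i.d. over $i$ and $t$, with a law $\mu$ that does not depend on $p$. For $v\sim\mu$, we have $\mathbb Ev=0$, $\mathbb Ev^2=1$ and $M:=\mathbb E|v|^{2+2\epsilon}<\infty$ for some $\epsilon\in(0,1)$.

This is the moment condition of the tail-robust literature. We also consider the stationary, possibly nonlinear, autoregressions
$$
\xi_t=g(\xi_{t-1})+v_t,\qquad |g(x)-g(y)|_2\le a|x-y|_2 , \tag{2}
$$
and their linear subclass
$$
\xi_t=A\xi_{t-1}+v_t,\qquad \|A\|_2\le a. \tag{3}
$$

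For a process $\{Y_t\}$, let $\mathcal P=\sigma(Y_t,t\le0)$ and $\mathcal Q_m=\sigma(Y_t,t\ge m)$. We define
$$
\alpha(m)=\sup_{E\in\mathcal P,\,E'\in\mathcal Q_m}|\mathbb P(E\cap E')-\mathbb P(E)\mathbb P(E')|,\qquad
\beta(m)=\mathbb E\sup_{E'\in\mathcal Q_m}|\mathbb P(E'\mid\mathcal P)-\mathbb P(E')|,
$$
with a further supremum over the time origin if the process is not stationary. The coefficient $\rho(m)$ is the maximal correlation between $\mathcal P$ and $\mathcal Q_m$. We have $4\alpha\le\rho\le1$ and $2\alpha\le\beta$.

Unless a superscript says otherwise, the coefficients refer to $\{\xi_t\}$. By independence, $\alpha^X\le\alpha^F+\alpha^\xi$ (Bradley, 2005, Theorem 5.1), so our upper bounds on $\alpha$ pass to $X_t$ whatever the loadings. We write $\bar\alpha_p(m)$ for the supremum of $\alpha(m)$ over the $p$-variate processes (3).

Four characteristics of $\mu$ appear in the results. The first is the *Fisher information* $I=\int (f')^2/f$, where $f$ is the density of $\mu$. We set $I=\infty$ if $\mu$ has no absolutely continuous density. By Huber (1981, Chapter 4, Theorem 4.2),
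$$
I=\sup\big\{(\mathbb E\psi'(v))^2/\mathbb E\psi(v)^2:\ \psi\in C^1_c(\mathbb R),\ \mathbb E\psi(v)^2>0\big\}. \tag{4}
$$

The second is the *Poincaré constant* $C_P\in(0,\infty]$. It is the least constant such that $\operatorname{Var}\psi(v)\le C_P\,\mathbb E\psi'(v)^2$ for all bounded smooth $\psi$ with bounded derivatives. When $\mu$ has a density, mollification extends the inequality to bounded Lipschitz $\psi$.

The other two measure the distance from exponential tails. With $G(x)=\mathbb P(|v|\ge x)$, put
$$
L(q)=\sup\Big\{\frac{x}{\log(e/G(x))}:\ x\ge0,\ G(x)\ge\frac1q\Big\}.
$$
This non-decreasing function is bounded if and only if $\mathbb Ee^{c|v|}<\infty$ for some $c>0$. If $\mu$ is supported on an interval and $f>0$ on its interior, put
$$
R(x)=\frac{\min\{\mathbb P(v<x),\,\mathbb P(v>x)\}}{f(x)},\qquad S_p=\Big\|\max_{1\le i\le p}R(v_{i0})\Big\|_2 .
$$

## 3 Methodology

To bound $\alpha(m)$ from below, we look for an event at time $0$ that has probability close to $1/2$ and can be read off $\xi_m$. Linear statistics are of no use, as their autocorrelations are $O(a^m)$. We use the event that some shock was extreme.

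### 3.1 A sparse network

Let $\eta=\epsilon/(2+2\epsilon)$ and $k_0=\lceil1/\eta\rceil$. Let $s$ be the smallest power of two with $a\sqrt s\ge\sqrt{k_0}/\eta$. For large $p$, put $H=\lceil\log p/\log(1/a)\rceil$, and let $q=s^D$ be the largest power of $s$ with $q(1+k_0H)\le p$.

Let $\mathsf H$ be an orthogonal $s\times s$ Hadamard matrix, with entries $\pm s^{-1/2}$. Put $O_h=\mathbf I_{s^{h-1}}\otimes\mathsf H\otimes\mathbf I_{s^{D-h}}$ for $h\le D$, and $O_h=\mathbf I_q$ for $h>D$. Each column of $U_h=O_h\cdots O_1$ then has $q_h=s^{\min(h,D)}$ non-zero entries, all of modulus $q_h^{-1/2}$.

We arrange the series into a root block and $k_0$ branches of $H$ layers, with $q$ series in every block:
$$
\xi_t^{(0)}=v^{(0)}_t,\qquad
\xi_t^{(i,1)}=\frac{a}{\sqrt{k_0}}O_1\xi^{(0)}_{t-1}+v_t^{(i,1)},\qquad
\xi_t^{(i,h)}=aO_h\xi^{(i,h-1)}_{t-1}+v_t^{(i,h)}, \tag{5}
$$
for $1\le i\le k_0$ and $2\le h\le H$. Any remaining series are pure noise.

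The transition matrix $A$ has $\|A\|_2=a$, since $A^\top A$ is diagonal with entries $a^2$ or $0$. It has at most $k_0s$ non-zero entries in each row and column, a number that depends only on $a$ and $\epsilon$. For $m\le H$, induction gives
$$
Y^{(i)}:=\sqrt{k_0}\,a^{-m}U_m^\top\xi_m^{(i,m)}=\xi_0^{(0)}+N^{(i)},\qquad N^{(i)}=\sqrt{k_0}\sum_{h=1}^ma^{-h}U_h^\top v_h^{(i,h)} . \tag{6}
$$
Thus $\xi_m$ provides $k_0$ independent noisy readings of $\xi_0^{(0)}$. The noise has a large variance, but each of its coefficients is small, so it rarely imitates an extreme shock at the root.

### 3.2 Forks

Under power-law tails no special design is needed. In (3), we say that coordinate $j$ *forks at lag $m$ with strength $\kappa$* if there are unit vectors $w_{j1},w_{j2}$ such that

- $|w_{ji}^\top A^me_j|\ge\kappa$ for $i=1,2$, and
- $w_{j1}^\top A^h$ and $w_{j2}^\top A^h$ have disjoint supports for each $0\le h<m$.

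The variables $w_{j1}^\top\xi_m$ and $w_{j2}^\top\xi_m$ then share the shock $v_{j0}$ but no later shock. If both are extreme, one old shock is a far more likely explanation than two recent ones.

## 4 Theoretical results

Assumption 2 is in force throughout. Our first result is a dichotomy that needs no further condition on $\mu$.

**Theorem 1.** *Fix $a\in(0,1)$.*

*(i) If $I<\infty$ and $C_P<\infty$, then every process (2) satisfies*
$$
4\alpha(m)\le\rho(m)\le\Big(\frac{I\,C_P}{1-a^2}\Big)^{1/2}a^m\qquad\text{for all }p,m\ge1 .
$$
*Under Assumption 1, the VAR in (1) satisfies $\rho(m)\le C\sqrt{I\,C_P}\,a^m$, where $C$ depends only on $K,a,d$.*

*(ii) Otherwise, for every $m\ge1$, the supremum of $\alpha(m)$ over all $p$ and all processes (2) equals $1/4$. If $I=\infty$, this holds already for linear $g$ with at most one non-zero coefficient in each row.*

Part (i) covers, for example, Gaussian, Laplace and logistic shocks. By part (ii), light tails alone do not suffice: uniformly distributed shocks have $I=\infty$.

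The next theorem quantifies the effect of heavy tails in linear models.

**Theorem 2.**

*(i) Suppose that Assumption 1 holds, that $I<\infty$, and that $\mu$ is supported on an interval with $f>0$ on its interior. Then*
$$
\alpha(m)\le C\sqrt I\,S_p\,a^m\qquad\text{for all }p,m\ge1,
$$
*where $C$ depends only on $K,a,d$.*

*(ii) For every $\mu$, the sparse VAR (5) satisfies $\alpha(m_p)\to1/4$ as $p\to\infty$, along any sequence $m_p\ge1$ with*
$$
L(p/\log^2p)\,a^{m_p}\to\infty .
$$
*In particular, if $\mu$ has no exponential moment, then $\alpha(m)\to1/4$ for every fixed $m$.*

We call $\mu$ *regular* if it has a unimodal density and $R(x)$ has a limit in $[0,\infty]$ at each infinite end of the support.

**Corollary 1.** *For regular $\mu$, the following are equivalent:*

- *(a) $I<\infty$ and $\mathbb Ee^{c|v|}<\infty$ for some $c>0$;*
- *(b) $\sup_p\bar\alpha_p(m)\le Ca^m$ for some $C$ and all $m$;*
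- *(c) $\sup_p\bar\alpha_p(m)<1/4$ for some $m$.*

*The implication (c) $\Rightarrow$ (a) holds without regularity.*

The two parts of Theorem 2 match for the usual heavy-tailed families. Fix $\delta\in(0,1/4)$ and define the worst-case mixing time $T_p=\min\{m:\bar\alpha_p(m)\le\delta\}$.

**Corollary 2.** *For the standardised versions of the following laws, as $p\to\infty$:*

| Law of the shocks | $T_p\log(1/a)$ |
|---|---|
| Student-$t_\nu$, $\nu>2$ | $(1+o(1))\,\nu^{-1}\log p$ |
| log-normal$(0,1)$ | $(1+o(1))\sqrt{2\log p}$ |
| density $\propto\exp\{-(1+x^2)^{\theta/2}\}$, $0<\theta<1$ | $(\theta^{-1}-1)\log\log p+O(1)$ |

*In each case, for large $p$ and uniformly over $n\ge T_p$,*
$$
\sup_{\|A\|_2\le a}\ \sup_{\phi:\mathbb R^p\to[-1,1]}\operatorname{Var}\Big(\frac1n\sum_{t=1}^n\phi(\xi_t)\Big)\asymp\frac{T_p}{n}. \tag{7}
$$
*All the lower bounds are attained by the sparse VAR (5).*

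*Remark 4.1.* The leading terms do not depend on $\delta$, so $\bar\alpha_p$ falls abruptly from $1/4$ to $0$. By (7), the effective sample size for bounded functions of the panel is $n/T_p$. Any concentration inequality covering all such functions must reflect this loss, whichever measure of dependence it uses. The last two rows show that the loss occurs even when all moments are finite.

Under power-law tails, the failure extends to ordinary networks.

**Theorem 3.** *Suppose that $G(x)\asymp x^{-\nu}$ for $x\ge1$, with $\nu>2$. There is $\gamma>0$, depending only on $\nu$, with the following property. If, along a sequence of processes (3) and lags $m$, there are $J\to\infty$ coordinates that fork at lag $m$ with strength $J^{-\gamma/\nu}$, then $\alpha(m)\to1/4$.*

**Corollary 3.** *Let $\mu$ be as in Theorem 3. Let $A$ in (3) be tridiagonal, with all sub- and super-diagonal entries of modulus at least a constant $\kappa_0>0$. Then there is $c>0$ such that $\alpha(\lfloor c\log p\rfloor)\to1/4$. The same holds for $X_t=\Lambda F_t+\xi_t$ if $|\Lambda|_\infty$ and $\sup_t\mathbb E|F_t|_2^2$ are bounded.*

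*Remark 4.2.* Design (V1) of Dijk and Cho (2025), taken from Wang and Tsay (2023), has $0.5$ on the diagonal and $\pm0.4$ beside it. Its off-diagonal part is skew-symmetric, so $\|A\|_2^2\le0.89$. With independent $t_\nu$ shocks, Corollaries 2 and 3 show that its mixing time is of exact order $\log p$. It therefore satisfies no strong mixing condition on the whole process with constants free of $p$, however slow the assumed decay.

Low-dimensional projections behave differently.

**Theorem 4.** *Suppose that Assumption 1 holds and $I<\infty$. For every $W\in\mathbb R^{k\times p}$ and $m\ge1$,*
$$
\beta^{W\xi}(m)\le\frac{K^3(1+dK)}{1-a^2}\,\sqrt{Ik}\;a^m .
$$
*The bound remains valid when the past of $W\xi_t$ is replaced by the past of the whole process $\xi_t$.*

*Remark 4.3.* Take $k=2$. Since also $\alpha\le1/4$, every pair $(\xi_{it},\xi_{jt})$ has $\alpha(m)\le e^{-2cm}$ with $c$ free of $p,i,j$. This is Assumption 4(ii) of Dijk and Cho (2025), which therefore need not be assumed in the present setting. Their Gaussian, Student-$t$ and log-normal shocks all have $I<\infty$. Likewise, Corollary 3 does not show that rates derived under whole-process mixing are wrong: a proof that applies mixing to only a few series at a time can use Theorem 4 instead. Some smoothness is needed even for $p=1$ (Andrews, 1984).

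## 5 Conclusions

Dimension-free strong mixing of a whole panel is, in the worst case over stable VARs, a light-tail property. Without an exponential moment it fails for sparse models, and under power-law tails it fails for tridiagonal ones. Pairwise mixing survives, which makes it a suitable assumption for tail-robust theory.

Two questions remain open here. For linear models and laws that are not regular, there is a gap between our sufficient condition (a Poincaré inequality) and our necessary one (an exponential moment). For the tridiagonal design, we have found the order of the mixing time but not its constant.

## A Proofs

We write $\mathcal F_t=\sigma(v_u,u\le t)$. The lower bounds use the following fact: if $E\in\mathcal P$ and $E'\in\mathcal Q_m$ satisfy $\mathbb P(E)\to1/2$ and $\mathbb P(E\triangle E')\to0$, then $\alpha(m)\to1/4$.

### A.1 Proof of Theorem 1

**Part (i).** We treat the two models together.

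- For (2), set $d=1$ and $\Delta=g(\xi_{m-1})$.
- For (1), let $\Delta\in\mathbb R^{pd}$ have blocks $\Delta_i=B^{-1}\sum_{\ell>i}A_\ell\xi_{m+i-\ell}$ for $0\le i<d$.

In both cases $\Delta$ is $\mathcal F_{m-1}$-measurable. The future $(\xi_t)_{t\ge m}$ is a function of $\Delta+(v_m,\dots,v_{m+d-1})$ and of $(v_t)_{t\ge m+d}$. For $h\ge0$, the vector $\Delta$ is a Lipschitz function of $v_{-h}$ with constant $C_0a^{m+h}$. Here $C_0=1$ for (2), and $C_0$ depends only on $K,a,d$ for (1).

Let $\phi$ be bounded and $\mathcal Q_m$-measurable. We integrate out $(v_t)_{t\ge m+d}$ and apply Lemma A.1(a). This gives a bounded $C^1$ function $\Psi$ such that
$$
\mathbb E(\phi\mid\mathcal F_{m-1})=\Psi(\Delta),\qquad|\nabla\Psi(\Delta)|_2^2\le I\operatorname{Var}(\phi\mid\mathcal F_{m-1}).
$$
Write $\partial_{ih}$ for the derivative in $v_{i,-h}$. By the chain rule, almost surely,
$$
\sum_{i=1}^p\big(\partial_{ih}\Psi(\Delta)\big)^2\le C_0^2\,a^{2(m+h)}\,I\operatorname{Var}(\phi\mid\mathcal F_{m-1}). \tag{A.1}
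$$
Let $\operatorname{Var}_{ih}$ denote the variance in $v_{i,-h}$ with all other shocks fixed. The Efron–Stein inequality, followed by Jensen's inequality, gives
$$
\operatorname{Var}\mathbb E(\phi\mid\mathcal F_0)\le\sum_{h\ge0}\sum_{i=1}^p\mathbb E\operatorname{Var}_{ih}\Psi(\Delta). \tag{A.2}
$$
Applying the Poincaré inequality to each term and using (A.1),
$$
\operatorname{Var}\mathbb E(\phi\mid\mathcal F_0)\le\frac{C_0^2\,I\,C_P}{1-a^2}\,a^{2m}\operatorname{Var}\phi .
$$
Since $\mathcal P\subset\mathcal F_0$ and bounded variables are dense in $L^2$, the bounds on $\rho(m)$ follow.

**Part (ii) when $I=\infty$.** We index the series by the nodes of a finite rooted tree. The root is pure noise. If a node has $n$ children, each child equals $a/\sqrt n$ times the lagged value of that node, plus its own shock. The transition matrix has at most one non-zero entry per row. Its columns are orthogonal with norm at most $a$, so (3) holds.

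Let $Z$ be the value of the root at time $0$, and fix $\zeta>0$. We claim that for every $h$ there are a tree of depth $h$ and a Lipschitz function $T$ of its depth-$h$ nodes at time $h$ with $\|T-Z\|_2<\zeta$. This is trivial for $h=0$.

Suppose that the claim holds for $h$. For $\zeta'>0$, (4) provides $\psi\in C_c^1$ with $\mathbb E\psi'(v)=1$ and $\|\psi(v)\|_2<a\zeta'$. Attach $n$ children to each node of depth $h$. If such a node has value $x$ at time $h$, its children at time $h+1$ are $y_i=ax/\sqrt n+v_i$. Put
$$
\hat x=\frac1{a\sqrt n}\sum_{i=1}^n\{\psi(y_i)-\mathbb E\psi(v)\}.
$$
Given $x$, the mean of $\hat x$ is at most $|x|\sup|\psi'|$ in modulus and tends to $x$ as $n\to\infty$. Its conditional variance is bounded and tends to $a^{-2}\operatorname{Var}\psi(v)$. By dominated convergence, $\|\hat x-x\|_2<\zeta'$ for large $n$.

The function $T$ is Lipschitz in finitely many arguments. So for small $\zeta'$, substituting the $\hat x$ into $T$ keeps the error below $\zeta$. The composition is again Lipschitz, which proves the claim.

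Now take $h=m$ and $J$ independent copies of the tree. As $J\to\infty$, the normalised sums of the copies of $Z$ and of $T-\mathbb ET$ become jointly Gaussian. The indicators that these two sums are positive have limiting covariance $(2\pi)^{-1}\arcsin\operatorname{Corr}(Z,T)$. This tends to $1/4$ as $\zeta\to0$.

**Part (ii) when $C_P=\infty$.** Given $\zeta>0$, choose a smooth $\psi$ with bounded derivatives such that $\mathbb E\psi(v)=0$, $\mathbb E\psi(v)^2=1$ and $\mathbb E\psi'(v)^2<\zeta^2$. On $\mathbb R^J$, put $T(x)=J^{-1/2}\sum_i\psi(x_i)$ and $\Omega=\{|\nabla T|_2\le\zeta\}$. By the law of large numbers, $\mu^{\otimes J}(\Omega)\to1$.

For $x,y\in\Omega$ with $|x-y|_2\le1/\zeta$ and large $J$, Taylor's formula gives
$$
|T(x)-T(y)|\le\Big(\zeta+\frac{\sup|\psi''|}{2\zeta\sqrt J}\Big)|x-y|_2\le2\zeta|x-y|_2 .
$$
After clipping $T$ to $[-1,1]$, the final bound also holds when $|x-y|_2>1/\zeta$. The clipped function therefore extends from $\Omega$ to a $2\zeta$-Lipschitz function $\tilde T$ on $\mathbb R^J$.

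Let the first $J$ series be pure noise, and set
$$
\xi_{J+1,t}=\frac a{2\zeta}\tilde T(\xi_{1,t-1},\dots,\xi_{J,t-1})+v_{J+1,t},\qquad\xi_{J+h,t}=a\,\xi_{J+h-1,t-1}+v_{J+h,t}\quad(2\le h\le m).
$$
This process is of the form (2), and
$$
\xi_{J+m,m}=\frac{a^m}{2\zeta}\tilde T(\xi_{10},\dots,\xi_{J0})+N,\qquad\mathbb EN^2\le\frac1{1-a^2}.
$$
As $J\to\infty$, $\tilde T(\xi_{10},\dots,\xi_{J0})$ converges in law to a clipped standard normal. Let $E$ be the event that it is positive, and $E'=\{\xi_{J+m,m}>0\}$. Letting $J\to\infty$ and then $\zeta\to0$ gives $\mathbb P(E)\to1/2$ and $\mathbb P(E\triangle E')\to0$. ∎

#### A.1.1 Preliminary result for Theorem 1

**Lemma A.1.** *Suppose that $I<\infty$.*

*(a) Let $V\sim\mu^{\otimes n}$, and let $\phi:\mathbb R^n\to\mathbb R$ be bounded and measurable. Then $\Psi(x)=\mathbb E\phi(x+V)$ is $C^1$, and $|\nabla\Psi(x)|_2^2\le I\operatorname{Var}\phi(x+V)$.*

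*(b) If $V\sim\mu^{\otimes\mathbb N}$ and $z\in\ell^2$, then the total variation distance between $V+z$ and $V$ is at most $\sqrt I\,|z|_2/2$.*

*Proof.* We have $\int|f'|\le\sqrt I$ and $\int f'=0$. So the scores $\ell_i=f'(V_i)/f(V_i)$ are independent and centred, with variance $I$. Differentiating the convolution gives $\nabla\Psi(x)=-\mathbb E[\phi(x+V)\ell]$, which is continuous in $x$. For a unit vector $u$, we have $u^\top\nabla\Psi(x)=-\operatorname{Cov}(\phi(x+V),u^\top\ell)$, and the Cauchy–Schwarz inequality proves (a).

If $\phi$ is an indicator, (a) shows that $\Psi$ is $\sqrt I/2$-Lipschitz. This proves (b) for events that depend on finitely many coordinates, and such events determine the total variation distance. ∎

### A.2 Proof of Theorem 2

**Part (i).** Let $\phi$ be the indicator of $E'\in\mathcal Q_m$, so that $\operatorname{Var}(\phi\mid\mathcal F_{m-1})\le1/4$. We apply Lemma A.2 to each term of (A.2), and then use (A.1):
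$$
\operatorname{Var}\mathbb E(\phi\mid\mathcal F_0)\le4\sum_{h\ge0}\mathbb E\Big[\max_iR(v_{i,-h})^2\sum_{i}\big(\partial_{ih}\Psi(\Delta)\big)^2\Big]\le\frac{C_0^2\,I\,S_p^2}{1-a^2}\,a^{2m}.
$$
The claim follows by the Cauchy–Schwarz inequality.

**Part (ii).** For large $p$ we have $q\ge p/\log^2p$. Writing $L=L(q)$ and $m=m_p$, we therefore have $La^m\to\infty$.

*Step 1: choice of the level.* The function $G$ is upper semicontinuous, so the supremum defining $L$ is attained at some $b$. Put $\pi_0=G(b)\ge1/q$. Then $\pi_0=e^{1-b/L}$, and the definition of $L$ gives
$$
G(x)\le e^{1-x/L}=\pi_0\,e^{(b-x)/L}\qquad\text{for all real }x\le b. \tag{A.3}
$$
This inequality takes the place of any regularity condition on the tail. By Markov's inequality, for large $p$,
$$
a^{-m}\le L\le b\le(Mq)^{1/(2+2\epsilon)}=o(\sqrt q). \tag{A.4}
$$
Hence $m\le H$, so (6) applies. Also $b\to\infty$, so $\pi_0\to0$.

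*Step 2: one branch.* Fix a root coordinate $j$ and a branch $i$, and write $N=N^{(i)}_j$. For each $h\le m$, this sum contains $q_h$ independent shocks with coefficients $\pm c_h$, where $c_h=\sqrt{k_0}\,a^{-h}q_h^{-1/2}$.

For large $p$ we have $c_h\le\eta$ for every $h\le m$. This follows from the choice of $s$ if $h\le D$, and from (A.4) if $h>D$. Moreover,
$$
\sigma^2:=\operatorname{Var}N=\sum_hq_hc_h^2\le\frac{k_0\,a^{-2m}}{1-a^2}=o(L^2).
$$

Put $\lambda_h=c_h/L\le1$ and $b_h=\max(b,1/\lambda_h)$. Call the branch *good* for $j$ if, for every $h$, all layer-$h$ shocks appearing in $N$ have modulus at most $b_h$. Call it *bad* otherwise. Since $(2+2\epsilon)(1-\eta)=2+\epsilon$ and $M\ge1$,
$$
G(b_h)\le G(b)^\eta\,G(1/\lambda_h)^{1-\eta}\le M\pi_0^\eta\lambda_h^{2}.
$$
A union bound gives
$$
\mathbb P(\text{bad})\le M\pi_0^\eta\,\sigma^2/L^2=o(\pi_0^\eta). \tag{A.5}
$$

Next we show that
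$$
\mathbb E\big[v^2e^{\lambda_h|v|};\,|v|\le b_h\big]\le4M. \tag{A.6}
$$
If $b_h=1/\lambda_h$, the left side is at most $e$. If $b_h=b$, we use Hölder's inequality with exponents $1+\epsilon$ and $1/(2\eta)$. Here $\lambda_h/(2\eta)\le1/(2L)$, and (A.3) gives
$$
\mathbb E\big[e^{|v|/(2L)};\,|v|\le b\big]\le1+\int_0^b\frac{e^{x/(2L)}}{2L}\,e^{1-x/L}\,dx\le1+e .
$$
This proves (A.6).

Since $v$ is centred with unit variance, $|\mathbb E[v;|v|\le b_h]|\le1/b_h\le\lambda_h$. Together with (A.6) and $e^y\le1+y+y^2e^{|y|}/2$, this gives $\mathbb E[e^{\pm\lambda_hv};|v|\le b_h]\le1+3M\lambda_h^2$. By independence,
$$
\mathbb E[e^{\pm N/L};\text{good}]\le\exp(3M\sigma^2/L^2)=1+o(1).
$$
The inequality $e^{|y|}\le e^y+e^{-y}-1+|y|$, with $\mathbb P(\text{good})\to1$ and $\mathbb E|N|/L\to0$, now yields $\mathbb E[e^{|N|/L};\text{good}]\le1+o(1)$.

Put $\omega=\sqrt{\sigma L}$, so that $\sigma\ll\omega\ll L$. Conditioning on the shocks of the branch and using (A.3),
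$$
\mathbb P\big(|Y_j^{(i)}|\ge b-\omega,\ \text{good}\big)\le\mathbb E\big[G(b-\omega-|N|);\text{good}\big]\le(1+o(1))\,\pi_0 . \tag{A.7}
$$

*Step 3: all branches.* Define
$$
E_j=\{|\xi^{(0)}_{j0}|\ge b\},\qquad E_j'=\Big\{\min_{1\le i\le k_0}|Y_j^{(i)}|\ge b-\omega\Big\}.
$$
The shocks of different branches are independent of each other and of the root. We split $E_j'$ according to the first good branch, if there is one. By (A.5), (A.7) and $k_0\eta\ge1$,
$$
\mathbb P(E_j')\le(1+o(1))\,\pi_0\sum_{i=1}^{k_0}\mathbb P(\text{bad})^{i-1}+\mathbb P(\text{bad})^{k_0}=(1+o(1))\,\pi_0 .
$$
On the other hand, Chebyshev's inequality gives
$$
\mathbb P(E_j\cap E_j')\ge\pi_0(1-k_0\sigma^2/\omega^2)=(1-o(1))\,\pi_0 .
$$
Since $\mathbb P(E_j)=\pi_0$, we obtain $\mathbb P(E_j\triangle E'_j)=o(\pi_0)$, uniformly in $j$.

Finally, let $J=\lceil(\log2)/\pi_0\rceil$, which is at most $q$ for large $p$. Put $E=\bigcup_{j\le J}E_j$ and $E'=\bigcup_{j\le J}E_j'$. These events are determined by $\xi_0$ and $\xi_m$ respectively. We have $\mathbb P(E)=1-(1-\pi_0)^J\to1/2$ and $\mathbb P(E\triangle E')\le J\cdot o(\pi_0)\to0$. ∎

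#### A.2.1 Preliminary result for Theorem 2

The following is a form of Hardy's inequality.

**Lemma A.2.** *Suppose that $\mu$ is supported on an interval and $f>0$ on its interior. For bounded Lipschitz $\psi$, we have $\operatorname{Var}\psi(v)\le4\,\mathbb E[R(v)^2\psi'(v)^2]$.*

*Proof.* We may assume that $\psi$ vanishes at the median of $\mu$. Integrating by parts on each side of the median,
$$
\mathbb E\psi(v)^2\le2\int|\psi\psi'|\,Rf\le2\,\|\psi(v)\|_2\,\|R(v)\psi'(v)\|_2 .\qquad∎
$$

### A.3 Proofs of Corollaries 1 and 2

**Corollary 1.** The implication (b) $\Rightarrow$ (c) is trivial. The implication (c) $\Rightarrow$ (a) follows from Theorems 1(ii) and 2(ii).

Assume (a). Then $f$ is continuous and unimodal, hence positive inside its support. Near a finite endpoint, monotonicity bounds $R(x)$ by the distance to that endpoint. If $R(x)\to\infty$ as $x\to\infty$, then $-\log\mathbb P(v>x)$, whose derivative is $1/R(x)$, would be $o(x)$. This contradicts the exponential moment, and the left tail is treated in the same way.

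So $R$ is bounded, and Lemma A.2 gives $C_P<\infty$. Theorem 1(i) now gives (b). ∎

**Corollary 2.** All three laws have $I<\infty$ and satisfy Assumption 2 for some $\epsilon$. Theorem 2 gives
$$
\log L(p/\log^2p)-O(1)\le T_p\log(1/a)\le\log S_p+O(1).
$$

For the lower bound, use $L(q)\ge x_q/\log(eq)$, where $G(x_q)=1/q$. In the three cases, $\log x_q$ equals
$$
\nu^{-1}\log q+O(1),\qquad(1+o(1))\sqrt{2\log q},\qquad\theta^{-1}\log\log q+O(1).
$$

For the upper bound, $R(x)\le C(1+|x|)$ in the first two cases, and $R(x)\le C(1+|x|)^{1-\theta}$ in the third. We combine Jensen's inequality with $\|\max_i|v_{i0}|\|_2\le p^{1/u}\|v\|_u$, which holds for $u\ge2$, and choose $u$ as follows.

- For Student-$t_\nu$ shocks, let $u\uparrow\nu$.
- For log-normal shocks, $\|v\|_u\le Ce^{u/2}$, and we take $u=\sqrt{2\log p}$.
- For the third law, $\|v\|_u\le Cu^{1/\theta}$, and we take $u=\log p$.

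This proves the table.

For the upper bound in (7), we use $|\operatorname{Cov}(\phi(\xi_0),\phi(\xi_m))|\le4\alpha(m)\le\min(1,CS_pa^m)$. The sum over $m$ is $O(\log S_p)=O(T_p)$.

For the lower bound, take the network (5) and $m=\lfloor T_p/2\rfloor$. Then $m\to\infty$ and $L(q)a^m\to\infty$. The collections $\mathcal D_u=\{v_u^{(0)}\}\cup\{v_{u+h}^{(i,h)}\}_{i,h}$, $u\in\mathbb Z$, are i.i.d., and layer $h$ of $\xi_t$ is a function of $\mathcal D_{t-h}$.

Let $Z_u$ be the centred indicator of the event $E$ of Section A.2, shifted to time $u$. Let $Z_{u,h}$ be the centred indicator of the corresponding event $E'$ at lag $h$, which is read from layer $h$ of $\xi_{u+h}$. Section A.2 applies to every sequence of lags $h\le m$. Hence $\operatorname{Cov}(Z_u,Z_{u,h})\to1/4$ uniformly in $1\le h\le m$. Define
$$
\phi(\xi_t)=\sin\Big(m^{-1/2}\sum_{h=1}^mZ_{t-h,h}\Big).
$$
Let $Q$ be the argument of the sine with its $h$-th term removed. It is independent of $\mathcal D_{t-h}$, and $\mathbb E\cos Q\ge1-\mathbb EQ^2/2\ge7/8$. By Taylor's formula, for large $p$,
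$$
\operatorname{Cov}(\phi(\xi_t),Z_{t-h})=m^{-1/2}\operatorname{Cov}(Z_{t-h,h},Z_{t-h})\,\mathbb E\cos Q+O(1/m)\ge\frac1{5\sqrt m}.
$$
The covariance of $\phi(\xi_t)$ with $Z_u$ vanishes unless $1\le t-u\le m$. Thus $\sum_{t=1}^n\phi(\xi_t)$ has covariance at least $\sqrt m/5$ with each of the independent variables $Z_0,\dots,Z_{n-m}$. By Bessel's inequality and $n\ge2m$, its variance is at least $4(n-m)m/25\ge2nm/25$. ∎

### A.4 Proofs of Theorem 3 and Corollary 3

**Theorem 3.** Fix $0<\gamma<\min\{1-2/\nu,\,1/(9\nu+6)\}$, and put
$$
\nu'=(1-\gamma)\nu>2,\qquad\kappa=J^{-\gamma/\nu},\qquad x=J^{2/(3\nu)},\qquad u_0=J^{(1-2\gamma)/\nu}.
$$
Note that $x=o(u_0)$. Label the forking coordinates $1,\dots,J$. For $i=1,2$, write $w_{ji}^\top\xi_m=Z_{ji}+N_{ji}$, where
$$
Z_{ji}=w_{ji}^\top A^m\xi_0,\qquad N_{ji}=\sum_{h=0}^{m-1}w_{ji}^\top A^hv_{m-h}.
$$
By the definition of a fork, $Z_j=(Z_{j1},Z_{j2})$, $N_{j1}$ and $N_{j2}$ are independent. Let $Z_j'$ be $Z_j$ with the contribution of $v_{j0}$ removed, so that $Z_j'$ is independent of $v_{j0}$.

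Every component of these variables is a linear form in the shocks whose coefficients have $\ell^2$-norm at most $(1-a^2)^{-1/2}$. By the Marcinkiewicz–Zygmund inequality, their moments of order $\nu'$ are uniformly bounded.

Let $\Omega$ be the event that, for every $j\le J$,

- at most one of $|Z_j|_\infty$, $|N_{j1}|$, $|N_{j2}|$ exceeds $x$, and
- at most one of $|v_{j0}|$, $|Z_j'|_\infty$ exceeds $x$.

Then $\mathbb P(\Omega^c)\le CJx^{-2\nu'}\to0$. Put
$$
P_j=\min_{i=1,2}|Z_{ji}|,\qquad Q_j=\min_{i=1,2}|w_{ji}^\top\xi_m| .
$$
On $\Omega$ we have $|P_j-Q_j|\le2x$. Indeed, if $|Z_j|_\infty>x$, then both $|N_{ji}|\le x$. Otherwise $P_j\le x$ and $Q_j\le2x$.

We now choose a threshold that the $P_j$ avoid. By Fubini's theorem and Markov's inequality,
$$
\frac1{u_0}\int_{u_0}^{2u_0}\sum_{j\le J}\mathbb P(|P_j-u|\le3x)\,du\le\frac{6x}{u_0}\sum_{j\le J}\mathbb P(P_j\ge u_0/2)\le CJ^{\,3\gamma+2\gamma/\nu-1/(3\nu)}\to0 .
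$$
So there is a deterministic $u\in[u_0,2u_0]$ such that, with probability tending to one, $|P_j-u|>3x$ for all $j\le J$.

Since $JG(3u_0/\kappa)\ge cJ^\gamma\to\infty$, with probability tending to one some $j\le J$ has $\kappa|v_{j0}|\ge3u_0$. On $\Omega$, this $j$ has $P_j\ge3u_0-x>u$. Thus $\mathbb P(\max_{j\le J}P_j>u)\to1$, while $\max_j\mathbb P(P_j>u)\to0$.

We can therefore choose $J'\le J$ such that $E=\{\max_{j\le J'}P_j>u\}$ has probability tending to $1/2$. With probability tending to one, $E$ coincides with $E'=\{\max_{j\le J'}Q_j>u\}$. This proves the theorem. Because of the margin $3x$, the same conclusion holds if every $P_j$ and $Q_j$ is perturbed by at most $x$. ∎

**Corollary 3.** Let $m=\lfloor c\log p\rfloor$. For $m<j\le p-m$, take $w_{j1}=e_{j-m}$ and $w_{j2}=e_{j+m}$. For $h<m$, the rows $j-m$ and $j+m$ of $A^h$ are supported strictly to the left and strictly to the right of $j$, respectively.

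Only one path of length $m$ joins $j$ to $j\pm m$, so $|(A^m)_{j\pm m,j}|\ge\kappa_0^m$. Hence $J=p-2m$ coordinates fork with strength $\kappa_0^m$. This is at least $J^{-\gamma/\nu}$ for small $c$, and Theorem 3 applies.

Each row of $A$ has absolute sum at most $3$. Computing $P_j$ and $Q_j$ from $X_0$ and $X_m$ therefore changes them by at most $3^m|\Lambda F_0|_\infty$ and $|\Lambda F_m|_\infty$. Both are $o_P(x)$ for small $c$, which proves the claim for $X_t$. ∎

### A.5 Proof of Theorem 4

The $\sigma$-fields generated by $W\xi_t$ depend only on the row space of $W$. We may therefore assume that $W$ has at most $k$ rows and that they are orthonormal.

For $t\ge1$, write $\xi_t=\xi_t^++\xi_t^-$, where $\xi_t^-=\sum_{h\ge t}\Phi_hBv_{t-h}$ is $\mathcal F_0$-measurable. The process $\xi^+$ solves the VAR recursion from zero initial values with shocks $(v_t)_{t\ge1}$. Define
$$
y_t=\begin{cases}W^\top W\xi_t^-,&t\ge m,\\0,&t<m,\end{cases}\qquad z_t=B^{-1}\Big(y_t-\sum_{\ell=1}^dA_\ell\,y_{t-\ell}\Big).
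$$
By linearity, the recursion from zero initial values with shocks $(v_t+z_t)_{t\ge1}$ has solution $\xi_t^++y_t$. Moreover, $W(\xi_t^++y_t)=W\xi_t$ for all $t\ge m$. The whole effect of the past on the projected future is thus reproduced by the $\mathcal F_0$-measurable shift $z$.

Let $\mathbb Q$ be the law of $(W\xi^+_t)_{t\ge m}$. By Lemma A.1(b), the conditional law of $(W\xi_t)_{t\ge m}$ given $\mathcal F_0$ is within $\sqrt I\,|z|_2/2$ of $\mathbb Q$ in total variation. Averaging, its unconditional law is within $\sqrt I\,\mathbb E|z|_2/2$ of $\mathbb Q$. So the $\beta$-coefficient between $\mathcal F_0$ and $\sigma(W\xi_t,t\ge m)$ is at most $\sqrt I\,\mathbb E|z|_2$.

Finally, $|z|_2\le K(1+dK)|y|_2$, and
$$
\mathbb E|y|_2^2=\sum_{t\ge m}\sum_{h\ge t}|W\Phi_hB|_2^2\le\frac{kK^4a^{2m}}{(1-a^2)^2}.
$$
Combining these bounds proves the theorem. ∎
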